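# Natural Hypergradients with Decision-Dependent Data: Algorithm Design, Convergence Analysis, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of bilevel optimization when the inner problem fits a well-specified likelihood to data whose distribution depends on the outer variable. Kong, Chen, Zhang and Mou (2026) left this setting open when they introduced Natural Hypergradient Descent. Let $\gamma$ measure the sensitivity of the data to the outer variable, and let $d_1,d_2$ be the outer and inner dimensions. In high dimension, the optimal cost of reaching hypergradient norm $\epsilon$ has three phases. Up to logarithms, it is $d_2\epsilon^{-2}$ for $\gamma\lesssim\epsilon^2$, then $d_2\gamma\epsilon^{-4}$ for $\epsilon^2\lesssim\gamma\lesssim\epsilon$, and $d_1^2\gamma^3\epsilon^{-6}$ for $\gamma\gtrsim\epsilon$. The cost therefore jumps by a factor $d_1^2$ when the sensitivity crosses the target accuracy. If the sampler reports a score with noise level $\sigma$, the last rate becomes $\sigma^2\gamma\epsilon^{-4}$. One Hessian-free algorithm attains all of these rates. It collects data in $\mathcal O(1+\gamma\epsilon^{-2})$ rounds, which is also optimal.

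## 1 Introduction

In many bilevel problems the outer variable controls the data. It may weight data sources, drive a synthetic generator, or be deployed to a population that reacts to it. With a likelihood at the inner level, the problem is

$$
\min_{v\in\mathbb R^{d_1}}\Phi(v):=f(v,\theta^*(v)),\qquad \theta^*(v)=\arg\min_{\theta\in\Theta}\ \ell(v,\theta):=\mathbb E_{\xi\sim q_v}[l(v,\theta,\xi)]. \tag{1}
$$

Here $l(v,\theta,\xi)=-\log p(\xi;v,\theta)$, $\Theta=\{\theta\in\mathbb R^{d_2}:\|\theta\|\le R\}$, and the distributions $q_v$ are unknown. We call $v$ *$\epsilon$-stationary* if $\|\nabla\Phi(v)\|\le\epsilon$. All rates below are converted to this convention.

Kong et al. (2026) study the static case $q_v\equiv q$. For a well-specified model, the inner Hessian at $\theta^*(v)$ is the Fisher information matrix. Their Natural Hypergradient Descent (NHGD) estimates this matrix from the inner gradients and uses $\tilde{\mathcal O}(\epsilon^{-4})$ samples. They list decision-dependent data as an open direction. The difficulty is that $\nabla\Phi$ then contains the response of $q_v$ to $v$, which samples drawn at $v$ do not reveal. We ask:

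> *How much does it cost to let the data depend on the decision?*

Our starting point is an identity that holds sample by sample. Well-specification says that $l(v,\theta^*(v),\xi)=-\log q_v(\xi)$. Write $J(v)=\nabla\theta^*(v)$ and $s_v=\nabla_v\log q_v$. Differentiating in $v$ gives

$$
\nabla_v l(v,\theta^*(v),\xi)+J(v)^\top\nabla_\theta l(v,\theta^*(v),\xi)=-s_v(\xi)\qquad\text{for every }\xi. \tag{2}
$$

Thus the implicit Jacobian satisfies a linear relation between two observed gradients, with a residual of the size $\gamma$ of $s_v$. The noise that matters is of order $\gamma$, although each gradient is of order one.

**Contributions.**

1. *Algorithmically*, we propose Anchored NHGD. It uses log-likelihood values and first derivatives only, and forms no matrix. It refits the model and probes the data response once every $1/\gamma$ outer steps.
2. *Theoretically*, we prove a high-probability convergence rate (Theorem 2) and matching lower bounds for all randomized algorithms (Theorem 3). They give the optimal numbers of queries and of data-collection rounds in Table 1. The lower bounds also apply to single-level performative prediction and to noisy derivative-free optimization (Corollary 1).

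## 2 Related Works

**Table 1.** Cost of finding an $\epsilon$-stationary point. The $\Theta$ entries refer to the dimensions in Theorem 3 with $d_2\le d_1$. The last row takes $d_2\le\sigma^2\le d_1$.

| Method | Data | Queries | Rounds |
|---|---|---|---|
| NHGD (Kong et al., 2026) | static | $\tilde{\mathcal O}(\epsilon^{-4})$ | – |
| SUSTAIN (Khanduri et al., 2021) | static, general loss | $\tilde{\mathcal O}(\epsilon^{-3})$ | – |
| Liu et al. (2024) | decision-dependent, single level | $\mathcal O(d_1^2\epsilon^{-6})$ | – |
| **This paper** | $\gamma\le\epsilon^2$ | $\tilde\Theta(d_2\epsilon^{-2})$ | $\Theta(1)$ |
| | $\epsilon^2\le\gamma\le c\epsilon$ | $\tilde\Theta(d_2\gamma\epsilon^{-4})$ | $\Theta(\gamma\epsilon^{-2})$ |
| | $\gamma\ge C\epsilon$ | $\tilde\Theta(d_1^2\gamma^3\epsilon^{-6})$ | $\Theta(\gamma\epsilon^{-2})$ |
| | $\gamma\ge C\epsilon$, noisy scores | $\tilde\Theta(\sigma^2\gamma\epsilon^{-4})$ | $\Theta(\gamma\epsilon^{-2})$ |

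### 2.1 Hypergradient Descent

For static data, Hessian-vector products give the rate $\epsilon^{-4}$ (Ji et al., 2021), and variance reduction gives $\epsilon^{-3}$ (Khanduri et al., 2021). With a generic stochastic first-order oracle and standard smoothness, the optimal rate is $\epsilon^{-6}$ (Gu et al., 2026; Pan and Yang, 2026). That oracle supplies an unbiased gradient in $v$, which decision-dependent samples do not. Lu (2023) studies decision-dependent bilevel problems and finds performatively stable points. Such points need not be stationary for $\Phi$.

### 2.2 Decision-Dependent Distributions

Perdomo et al. (2020) introduced performative prediction, and Mendler-Dünner et al. (2020) proposed deploying decisions lazily. Izzo et al. (2021) estimate the response of a parametric distribution by finite differences. Jagadeesan et al. (2022) obtain regret bounds that improve as the sensitivity decreases. For nonconvex stationarity, Liu et al. (2024) obtain the rate $d_1^2\epsilon^{-6}$ by derivative-free optimization. We know of no earlier matching lower bound, and of no earlier characterization in terms of $\gamma$.

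Our hard instances build on the chain and soft projection of Carmon et al. (2020) and the tail cutoffs of Arjevani et al. (2023). Pan and Yang (2026) also hide the next link of a chain in the inner problem. The factor $d_1^2$ has the same source as in the convex lower bounds of Shamir (2013). Our addition is a lock on each link, which only an independent estimation problem can open.

### 2.3 Natural Gradients as Regression

Salimans and Knowles (2013) observed in variational inference that noise cancels when both sides of a Fisher system are estimated from the same samples. We use this cancellation inside a stochastic Neumann recursion (Ghadimi and Wang, 2018). The periodically refreshed anchor follows the pattern of SVRG (Johnson and Zhang, 2013).

## 3 Anchored Natural Hypergradient Descent Algorithm

A *query* is a draw $\xi\sim q_v$ at a chosen $v$, an evaluation of $(l,\nabla l)$, or an evaluation of $(f,\nabla f)$. A *round* is a batch of draws whose locations are fixed in advance.

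A *score oracle*, when available, attaches to each draw a vector $\hat s$ with
$$\mathbb E[\hat s\mid\xi]=s_v(\xi),\qquad \mathbb E\|\hat s-s_v(\xi)\|^4\le\sigma^4.$$
For example, if source $i$ is selected with known probability $w_i(v)$, one can take $\hat s=\nabla\log w_i(v)$.

The algorithm works at a tolerance $\tau=c\epsilon$, and the constants $\mu,L$ are defined in Section 4. It keeps an *anchor* $(\bar v,\bar\theta)$, where $\bar\theta$ estimates $\theta^*(\bar v)$. We write $\bar{\mathbb E}$ for expectation under $q_{\bar v}$ and $\hat{\mathbb E}$ for an average over fresh draws. Draws come from $q_{\bar v}$ unless stated otherwise.

**Likelihood matching for the inner problem.** The anchor's log-likelihood serves as an almost noiseless label for each sample. With a batch of $\lceil Cd_2\rceil$ draws, we update

$$
\theta_{k+1}=\Pi_\Theta\Big(\theta_k-L^{-2}\,\hat{\mathbb E}\big[\big(l(v_k,\theta_k,\xi)-l(\bar v,\bar\theta,\xi)\big)\nabla_\theta l(v_k,\theta_k,\xi)\big]\Big). \tag{3}
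$$

**Fisher recursion for the hypergradient.** At a point $(v,\theta)$, set $(a_0,b_0)=(\nabla_vf,\nabla_\theta f)$ and iterate

$$
(a_{t+1},b_{t+1})=(a_t,b_t)-\eta\,\langle\nabla_\theta l(v,\theta,\xi_t),b_t\rangle\,\nabla l(v,\theta,\xi_t),\qquad t<n, \tag{4}
$$

where
$$\eta=\frac{\mu\tau^2}{2L^4d_2(\gamma+\tau)^2},\qquad n=\Big\lceil\frac{4\log(1/\tau)}{\mu\eta}\Big\rceil.$$
The outputs are $a_n$ and $\hat u=\eta\sum_{t<n}b_t$. The recursion drives $b_t$ to zero, and by (2) it nearly preserves $a_t+J^\top b_t$.

**Estimation of the data response.** Put $g=\nabla_\theta l(v,\theta,\cdot)$, $\bar I=\bar{\mathbb E}[gg^\top]$ and $u=\bar I^{-1}\nabla_\theta f(v,\theta)$. Up to $\mathcal O(\tau)$, the output $a_n$ exceeds $\nabla\Phi(v)$ by the response term

$$
h(v,\theta)=\bar{\mathbb E}[s_v\langle g,u\rangle].
$$

We estimate this term only at the anchor. Let $X(\xi)=\langle\nabla_\theta l(\bar v,\bar\theta,\xi),\hat u\rangle$ and $\rho=\tau/\gamma$. Using $\lceil(d_2+V)/\tau^2\rceil$ draws, set

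$$
(\hat h,V)=\begin{cases}
(0,\ 0), & \gamma\le\tau,\\
(\hat{\mathbb E}[\hat sX],\ \sigma^2), & \gamma>\tau,\text{ with a score oracle},\\
\big(\hat{\mathbb E}[\tfrac{d_1}{\rho}\omega X],\ d_1^2/\rho^2\big), & \gamma>\tau,\text{ without one}.
\end{cases} \tag{5}
$$

In the last case, $\omega$ is uniform on the unit sphere and $\xi\sim q_{\bar v+\rho\omega}$, independently for each draw.

> **Algorithm 1: Anchored NHGD**
>
> Set $v_0=0$, $K=\lfloor2\Delta/(\tau\epsilon)\rfloor+1$ and $E=\min\{K,\lfloor1/\gamma\rfloor\}$. For $k=0,\dots,K-1$:
>
> 1. If $E$ divides $k$, set $\bar v=v_k$ and compute $\bar\theta$ by $\lceil Cd_2/\tau^2\rceil$ steps of projected SGD on $\ell(\bar v,\cdot)$. Reset $\theta_k=\bar\theta$. Compute $\hat u$ by (4) at the anchor, and $\hat h$ by (5).
> 2. Run (4) at $(v_k,\theta_k)$ and set $\widehat\nabla_k=a_n-\hat h$.
> 3. If $\|\widehat\nabla_k\|\le3\epsilon/4$, return $v_k$.
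> 4. Set $v_{k+1}=v_k-\tau\widehat\nabla_k/\|\widehat\nabla_k\|$ and compute $\theta_{k+1}$ by (3).

**Practical considerations.** To obtain confidence $1-\delta$, each random estimate is repeated $\mathcal O(\log(K/\delta))$ times, and one copy is selected by Lemma 3. All sampling locations between two refreshes are known once $\bar v$ is known. Each period therefore needs only one round.

## 4 Convergence Analysis

For a function $X$ of $\xi$, define

$$
\|X\|_4=\sup_v\big(\mathbb E_{q_v}\|X\|^4\big)^{1/4},\qquad [X]=\max\Big\{\sup_{\|a\|=1}\|\langle a,X\rangle\|_4,\ \frac{\|X\|_4}{\sqrt{d_2}}\Big\}.
$$

The score of a $d_2$-dimensional Gaussian location model with bounded means has $[X]=\mathcal O(1)$. This normalization keeps the dimension out of the constants.

**Assumption 1.** The loss $l(\cdot,\xi)$ is continuously differentiable. For all $z,z'\in\mathbb R^{d_1}\times\Theta$,
$$[\nabla l(z,\cdot)]\le L,\qquad [\nabla l(z,\cdot)-\nabla l(z',\cdot)]\le L\|z-z'\|.$$
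Each $\ell(v,\cdot)$ is $\mu$-strongly convex. The map $\theta^*$ is continuously differentiable and $\|\theta^*(v)\|\le R-1$.

**Assumption 2.** The function $f$ is $L$-smooth, $\|\nabla_\theta f\|\le L$, and $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 3.** For all $v$, $q_v=p(\cdot;v,\theta^*(v))$. The Fisher matrix $I(v)=\mathbb E_{q_v}[\nabla_\theta l\,\nabla_\theta l^\top]$, evaluated at $(v,\theta^*(v))$, has all eigenvalues at least $\mu$.

**Assumption 4.** For a known $\gamma\in[0,1]$ and all $v,v'$, we have $[s_v]\le\gamma$ and $[s_v-s_{v'}]\le\gamma\|v-v'\|$.

Assumptions 1–3 parallel those of Kong et al. (2026), with moment bounds in place of uniform bounds. Under their regularity conditions, the eigenvalue bound follows from strong convexity. Their setting is $\gamma=0$. Since the model also depends on $v$, the solution $\theta^*(v)$ can move at unit speed however small $\gamma$ is.

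We take $\mu\le1\le L$. In the upper bounds, $c$ and $C$ depend only on $\mu,L,R,\Delta$.

### 4.1 Analysis of the Fisher Recursion

Lemma 1 gives a constant $C_J\ge\sup_v\|J(v)\|$. Set $C_1=2L^2(4+C_J)/\mu$. We call $(v,\theta)$ *admissible* if

$$
\|\bar\theta-\theta^*(\bar v)\|\le\tau,\qquad\gamma\|v-\bar v\|\le\tau,\qquad\|\theta-\theta^*(v)\|\le C_1\tau .
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\tau\le c$, and $(v,\theta)$ is admissible. The outputs of (4) satisfy*

$$
\mathbb E\|a_n-\nabla\Phi(v)-h(v,\theta)\|^2\le C\tau^2,\qquad(\gamma+\tau)^2\,\mathbb E\|\hat u-u\|^2\le C\tau^2 .
$$

For $\gamma\le\tau$, this gives a hypergradient of accuracy $\mathcal O(\tau)$ from $\mathcal O(d_2\log(1/\tau))$ samples.

*Proof sketch.* Regress $\nabla_vl$ on $\nabla_\theta l$, with coefficient $B$. Then $a_t-Bb_t$ is a martingale driven by the regression residual. By (2), this residual has size $\mathcal O(\gamma+\tau)$. Appendix B gives the details.

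### 4.2 Analysis of the Convergence Rate

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary point. It uses $\mathcal O(1+\gamma\epsilon^{-2})$ rounds and*

$$
\mathcal O\Big(\Big(1+\frac{\gamma}{\epsilon^2}\Big)\frac{d_2+V}{\epsilon^2}\,\log\frac1\epsilon\,\log\frac1{\epsilon\delta}\Big)
$$

*queries. Here $V=0$ if $\gamma\le c\epsilon$. Otherwise $V=\sigma^2$ with a score oracle, and $V=\mathcal O(d_1^2\gamma^2\epsilon^{-2})$ without one.*

*Proof sketch.* During one period, $v$ moves by at most $\tau/\gamma$, so the log-density of the data changes by at most $\tau$. The anchor's labels stay accurate, and (3) preserves admissibility. The response term also changes by only $\mathcal O(\tau)$, so one estimate serves the whole period. The method is therefore normalized gradient descent with error $\mathcal O(\tau)$. Appendix C gives the details.

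## 5 Lower Bounds

**Theorem 3.** *There are absolute constants $c,C,L$ with the following property. Let $\epsilon\le c$. Consider all instances satisfying Assumptions 1–4 with $\mu=\Delta=1$, $R=2$, this $L$, and given $\gamma,d_1,d_2$. Suppose a randomized algorithm uses at most $N$ queries and, on every instance, returns an $\epsilon$-stationary point with probability at least $1/2$.*

*(i) If there is no score oracle, $\gamma\le\epsilon$, $d_1\ge C\epsilon^{-4}\log d_1$ and $C\log d_1\le d_2\le d_1$, then*
$$N\ge c\,(1+\gamma\epsilon^{-2})\,d_2\,\epsilon^{-2}.$$

*(ii) If there is no score oracle, $\gamma\ge C\epsilon$ and $d_1\ge C\epsilon^{-2}\log d_1$, then*
$$N\ge c\,d_1^2\,\gamma^3\epsilon^{-6}.$$

*(iii) If there is a score oracle with $1\le\sigma^2\le d_1$, and $\gamma,d_1$ are as in (ii), then*
$$N\ge c\,\sigma^2\gamma\,\epsilon^{-4}.$$

*Here $d_1\ge2$. In each case, if $N\le d_1^6$, the algorithm needs at least $c(1+\gamma\epsilon^{-2})$ rounds. The hard instances all use the model $\mathcal N(\theta,\mathbf I)$.*

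In part (ii) we may take $d_2=1$. The hard objective then has the form $\Phi(v)=\mathbb E_{\xi\sim q_v}[f_0(v)+\xi]$, where $\xi$ has unit variance. One draw and one evaluation of $f_0$ simulate a noisy value of $\Phi$. This gives a consequence for single-level problems.

**Corollary 1.** *Under the conditions of part (ii), finding an $\epsilon$-stationary point of a smooth performative risk takes $\Omega(d_1^2\gamma^3\epsilon^{-6})$ queries, even with exact gradients of the loss. Taking $\gamma=1$, finding an $\epsilon$-stationary point of a smooth function from values with standard Gaussian noise takes $\Omega(d_1^2\epsilon^{-6})$ evaluations.*

### Proof Sketch of Theorem 3

**Step 1: A chain with locks.** We build a chain of $T\asymp\gamma\epsilon^{-2}$ links, each of length about $\epsilon/\gamma$. No $\epsilon$-stationary point lies before its end. The outer oracle reveals the next link only when the query contains an approximate copy of a random key.

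**Step 2: The data carry the keys.** In (i), the key is the inner solution, and estimating it takes $d_2\epsilon^{-2}$ samples. In (ii) and (iii), the key is the direction in which the data respond. Estimating it takes $d_1^2\gamma^2\epsilon^{-4}$ and $\sigma^2\epsilon^{-2}$ samples, respectively.

**Step 3: The costs add.** A key affects the accessible data only after the previous lock has been opened. The $T$ estimation problems must therefore be solved one after another. Appendix D gives the details.

## 6 Conclusion

For well-specified likelihoods, decision dependence forces about $1+\gamma\epsilon^{-2}$ rounds of estimation. Below the threshold $\gamma\asymp\epsilon$, each round only refits the model. Above it, each round must also measure how the data respond. Anchored NHGD is optimal on both sides, up to logarithms.

The upper bound needs well-specification and a known bound on $\gamma$. The lower bounds concern high outer dimension and oracle access to $f$, and they locate the threshold only up to a constant factor. The complexity in fixed outer dimension and the optimal dependence on $L/\mu$ remain open.

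## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA.*
- Ghadimi, S. and Wang, M. (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Gu, Z., Wu, Q., and Yang, J. (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR.*
- Izzo, Z., Ying, L., and Zou, J. (2021). How to learn when data reacts to your model. *ICML.*
- Jagadeesan, M., Zrnic, T., and Mendler-Dünner, C. (2022). Regret minimization with performative feedback. *ICML.*
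- Ji, K., Yang, J., and Liang, Y. (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML.*
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS.*
- Khanduri, P., Zeng, S., Hong, M., Wai, H.-T., Wang, Z., and Yang, Z. (2021). A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS.*
- Kong, D., Chen, Z., Zhang, S., and Mou, S. (2026). Natural hypergradient descent: Algorithm design, convergence analysis, and parallel implementation. arXiv:2602.10905.
- Liu, H., Li, Q., and Wai, H.-T. (2024). Two-timescale derivative free optimization for performative prediction with Markovian data. *ICML.*
- Lu, S. (2023). Bilevel optimization with coupled decision-dependent distributions. *ICML.*
- Mendler-Dünner, C., Perdomo, J., Zrnic, T., and Hardt, M. (2020). Stochastic optimization for performative prediction. *NeurIPS.*
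- Pan, L. and Yang, J. (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML.*
- Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML.*
- Salimans, T. and Knowles, D. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Anal.*
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT.*

## Appendix A: Auxiliary Lemmas

For a fixed matrix $A$, a fixed vector $a$, and expectation under any $q_v$, the definitions and Cauchy–Schwarz give

$$
[AX]\le\|A\|[X],\qquad\|\mathbb E[XY^\top]\|\le[X][Y],\qquad\mathbb E\|X\langle Y,a\rangle\|^2\le d_2[X]^2[Y]^2\|a\|^2 .
$$

We use these bounds without comment. In Appendices A–C, the constants in the error bounds do not depend on the ratio $\tau/\epsilon$, which is chosen last.

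**Lemma 1.** *The Jacobian $J$ is bounded by $C_J=L(L+1)/\mu$. Both $J$ and $\nabla\Phi$ are $C$-Lipschitz.*

*Proof.* Let $g_v$ and $r_v$ denote $\nabla_\theta l$ and $\nabla_vl$ at $(v,\theta^*(v))$. Multiplying (2) by $g_v^\top$ and averaging gives
$$J(v)^\top I(v)=-\mathbb E_{q_v}[(r_v+s_v)g_v^\top].$$
This bounds $J$, so $\theta^*$ is Lipschitz. Subtracting (2) at $v$ and $v'$ gives

$$
(J(v)-J(v'))^\top g_v=-(s_v-s_{v'})-(r_v-r_{v'})-J(v')^\top(g_v-g_{v'}).
$$

The right side has $[\cdot]\le C\|v-v'\|$. Multiplying by $g_v^\top$ and averaging shows that $J$ is Lipschitz. The claim for $\nabla\Phi=\nabla_vf+J^\top\nabla_\theta f$ follows from Assumption 2. ∎

**Lemma 2.** *Let $X$ be a scalar function of $\xi$.*

*(a) $\|\log q_v-\log q_{v'}\|_4\le\gamma\|v-v'\|$.*

*(b) If $\sup_v\mathbb E_{q_v}X^2\le M^2$, then $|\mathbb E_{q_v}X-\mathbb E_{q_{v'}}X|\le\gamma M\|v-v'\|$.*

*(c) If $\|X\|_4\le M$, then $v\mapsto\mathbb E_{q_v}X$ has gradient $\mathbb E_{q_v}[s_vX]$, and this gradient is $2\gamma M$-Lipschitz.*

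*Proof.* Let $v_t=v'+t(v-v')$. Part (a) follows by integrating $\langle s_{v_t},v-v'\rangle$ over $t\in[0,1]$ and applying Minkowski's inequality. By Fubini's theorem,
$$\mathbb E_{q_v}X-\mathbb E_{q_{v'}}X=\int_0^1\mathbb E_{q_{v_t}}[\langle s_{v_t},v-v'\rangle X]\,dt,$$
which gives (b). For (c), write

$$
\mathbb E_{q_v}[s_vX]-\mathbb E_{q_{v'}}[s_{v'}X]=\mathbb E_{q_v}[(s_v-s_{v'})X]+(\mathbb E_{q_v}-\mathbb E_{q_{v'}})[s_{v'}X].
$$

The first term has norm at most $\gamma M\|v-v'\|$. By (b), applied in each unit direction, the second has norm at most $\gamma^2M\|v-v'\|$. The integral formula identifies this continuous field as the gradient. ∎

The next lemma is the standard selection rule; see Hsu and Sabato (2016).

**Lemma 3.** *Take $M$ independent estimates of a vector, each with mean squared error at most $r^2$. Select the estimate that is the center of the smallest ball containing more than half of them. Its error is at most $6r$ with probability at least $1-e^{-M/8}$.*

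*Proof.* By Markov's and Hoeffding's inequalities, with the stated probability more than half of the estimates have error at most $2r$. The selected ball then has radius at most $4r$ and contains one of these estimates. ∎

## Appendix B: Proofs for the Inner-Level Analysis

Fix an admissible $(v,\theta)$, and let $e=\theta-\theta^*(v)$. Assumption 1 and Lemma 2(b) give $\|\bar I-I(v)\|\le2L^2\|e\|+L^2\tau$. Hence, for $\tau\le c$,

$$
\tfrac\mu2\mathbf I\preceq\bar I\preceq L^2\mathbf I . \tag{6}
$$

### B.1 Tracking the Inner Solution

**Lemma 4.** *The vector averaged in (3) has second moment at most $Cd_2\tau^2$. If its mean is estimated with error at most $\tau$, then the updated point $\theta^+$ satisfies $\|\theta^+-\theta^*(v^+)\|\le C_1\tau$ whenever $\|v^+-v\|\le\tau$.*

*Proof.* Write $l(v,\theta,\cdot)-l(\bar v,\bar\theta,\cdot)=\langle g,e\rangle+r$. By Assumption 3,

$$
r=\big(l(v,\theta)-l(v,\theta^*(v))-\langle g,e\rangle\big)+\big(\log q_{\bar v}-\log q_v\big)+\big(l(\bar v,\theta^*(\bar v))-l(\bar v,\bar\theta)\big).
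$$

If $C_1^2\tau\le1$, Assumption 1 and Lemma 2(a) give
$$\|r\|_4\le\tfrac L2\|e\|^2+\tau+L\tau\le3L\tau.$$
This proves the moment bound. The mean equals $\bar Ie+\bar{\mathbb E}[rg]$, and $\|\bar{\mathbb E}[rg]\|\le3L^2\tau$. By (6) and nonexpansiveness of the projection,

$$
\|\theta^+-\theta^*(v^+)\|\le\Big(1-\frac{\mu}{2L^2}\Big)C_1\tau+3\tau+\tau+C_J\tau=C_1\tau .\qquad∎
$$

### B.2 Proof of Theorem 1

**Step 1: Contraction.** Write $g_t=g(\xi_t)$. By (6) and $\eta\le\mu/(2L^4d_2)$,

$$
\mathbb E\|b_{t+1}\|^2\le(1-\eta\mu+\eta^2d_2L^4)\,\mathbb E\|b_t\|^2\le(1-\eta\mu/2)\,\mathbb E\|b_t\|^2 .
$$

Therefore $\mathbb E\|b_n\|^2\le L^2\tau^2$ and $\sum_t\mathbb E\|b_t\|^2\le2L^2/(\eta\mu)$.

**Step 2: A small regression residual.** Let $Z=\nabla_vl(v,\theta,\cdot)+J(v)^\top g$. By (2) and Assumption 1, $[Z+s_v]\le C\tau$. Define

$$
M=\bar{\mathbb E}[Zg^\top]\bar I^{-1},\qquad B=M-J(v)^\top,\qquad W=\nabla_vl-Bg=Z-Mg .
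$$

Then $\bar{\mathbb E}[Wg^\top]=0$, $\|B\|\le C$ and $[W]\le C(\gamma+\tau)$.

**Step 3: The hypergradient.** The sequence $a_t-Bb_t$ has increments $-\eta W(\xi_t)\langle g_t,b_t\rangle$, so it is a martingale. By Steps 1 and 2,

$$
\mathbb E\|a_n-(a_0-Bb_0)\|^2\le C\eta d_2(\gamma+\tau)^2+C\,\mathbb E\|b_n\|^2\le C\tau^2 .
$$

Moreover,
$$a_0-Bb_0=\nabla_vf(v,\theta)+J(v)^\top\nabla_\theta f(v,\theta)-\bar{\mathbb E}[Z\langle g,u\rangle].$$
The first two terms are within $C\tau$ of $\nabla\Phi(v)$. The last term, including its sign, is within $C\tau$ of $h(v,\theta)$.

**Step 4: The vector $u$.** The sequence $\eta\sum_{i<t}b_i+\bar I^{-1}b_t$ starts at $u$. Its increments are $\eta\bar I^{-1}(\bar I-g_tg_t^\top)b_t$, so it is also a martingale. Hence
$$\mathbb E\|\hat u-u\|^2\le C\eta d_2+C\tau^2\le\frac{C\tau^2}{(\gamma+\tau)^2}.\qquad∎$$

## Appendix C: Proof of the Convergence Rate

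We prove Theorem 2. There are at most $5K$ estimates. We apply Lemma 3 to each, conditionally on the samples used before it, with failure probability $\delta/(5K)$. We work on the event that none fails.

**Step 1: Admissibility.** Consider projected SGD with stepsize $1/(\mu t)$ on a $\mu$-strongly convex function. If the gradient estimates have second moment at most $G^2$, then $\mathbb E\|\theta_t-\theta^*\|^2\le4G^2/(\mu^2t)$ (Rakhlin et al., 2012, Lemma 1). Here $G^2=L^2d_2$, so each anchor has error at most $\tau$.

Within a period, $\gamma\|v_k-\bar v\|\le\gamma E\tau\le\tau$. By Lemma 4, a batch of $\lceil Cd_2\rceil$ draws estimates the mean in (3) to accuracy $\tau$. Induction with Lemma 4 shows that every $(v_k,\theta_k)$ is admissible.

**Step 2: The response at the anchor.** We claim that $\|\hat h-h(\bar v,\bar\theta)\|\le C\tau$. If $\gamma\le\tau$, this follows from $\|h\|\le C\gamma$.

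Otherwise, Theorem 1 gives $\gamma\|\hat u-u\|\le C\tau$ and $\|\hat u\|\le C$. Thus $\|X\|_4\le C$. Let $\psi(v)=\mathbb E_{q_v}X$. By Lemma 2(c), $\nabla\psi$ is $C\gamma$-Lipschitz and
$$\|\nabla\psi(\bar v)-h(\bar v,\bar\theta)\|\le C\tau.$$

The vector $\hat sX$ has mean $\nabla\psi(\bar v)$ and second moment at most $C(d_2+\sigma^2)$. The vector $(d_1/\rho)\omega X$ has second moment at most $Cd_1^2/\rho^2$. By the divergence theorem, as in Flaxman et al. (2005), its mean is the average of $\nabla\psi$ over the ball of radius $\rho$ about $\bar v$. Its bias is therefore at most $C\gamma\rho=C\tau$. In both cases the batch size in (5) proves the claim.

**Step 3: The response within a period.** By admissibility,
$$\|(v_k,\theta_k)-(\bar v,\bar\theta)\|\le C(\|v_k-\bar v\|+\tau).$$
Between these two points, $g$ (in the norm $[\cdot]$), $\bar I$ and $u$ change by at most a constant times this distance. With Assumption 4,

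$$
\|h(v_k,\theta_k)-h(\bar v,\bar\theta)\|\le C\gamma(\|v_k-\bar v\|+\tau)\le C\tau .
$$

Combining this with Step 2 and Theorem 1 gives $\|\widehat\nabla_k-\nabla\Phi(v_k)\|\le C\tau$.

**Step 4: Descent and counting.** Choose $\tau/\epsilon$ small enough that this error is at most $\epsilon/8$. A returned point is then $\epsilon$-stationary. If iteration $k$ does not return, Lemma 1 gives

$$
\Phi(v_{k+1})\le\Phi(v_k)-\tau\big(\tfrac34\epsilon-\tfrac18\epsilon\big)+C\tau^2\le\Phi(v_k)-\tfrac12\tau\epsilon ,
$$

after reducing $\tau/\epsilon$ if necessary. So the algorithm returns within $K=\mathcal O(\epsilon^{-2})$ iterations.

There are at most $1+2\gamma K$ periods. Before repetition, the SGD run and (5) cost $\mathcal O((d_2+V)\epsilon^{-2})$ queries per period. Each run of (3) and (4) costs $\mathcal O(d_2(1+\gamma^2\epsilon^{-2})\log(1/\epsilon))$. Summing and using $\gamma^2\le\gamma$ proves the theorem. ∎

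## Appendix D: Proofs for the Lower Bounds

All constants in this appendix are absolute.

### D.1 A Chain with Locks

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In any dimension, define

$$
\varphi(r)=\int_0^r(1-\chi(s-1))\,ds,\qquad\phi(x)=\varphi(\|x\|)\frac{x}{\|x\|}.
$$

Then $\phi(x)=x$ for $\|x\|\le2$, $\|\phi\|\le3$ and $\|D^2\phi\|\le C$. At radius $r$, the symmetric matrix $D\phi$ has radial eigenvalue $\varphi'(r)$ and tangential eigenvalue $\varphi(r)/r$. Both lie in $[0,1]$.

Take unit vectors $\pi_1,\dots,\pi_T\in\mathbb R^m$, *keys* $\kappa_1,\dots,\kappa_T\in\mathbb R^D$, and a width $w\in(0,1/20]$. For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, put $t_0=1$ and

$$
t_j=\langle\pi_j,\phi(x_j)\rangle,\qquad\Gamma_j=\chi(4t_{j-1}-1),\qquad P_j^w=\prod_{i\ge j}\big(1-\chi(|t_i|/w)\big).
$$

For $y\in\mathbb R^D$, define the chain $F$, the key map $\kappa$ and the locks $\Lambda$ by

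$$
\begin{aligned}
F(x)&=\tfrac12\|x\|^2-\sum_j\Gamma_j\,(t_j+3),\\
\kappa(x)&=\sum_j\chi(4t_{j-1})\,P_j^{1/10}\,\kappa_j,\\
\Lambda(x,y)&=\sum_j\Gamma_j\,t_j\,P_j^w\,\chi(8\|y-\kappa_j\|).
\end{aligned}
$$

Set $G=F+\Lambda$. A superscript $(j)$ means that $\pi_j,\dots,\pi_T$ are replaced by zero. Note that $G^{(j)}$ involves only the keys $\kappa_i$ with $i<j$, while $\kappa^{(j)}$ involves only those with $i\le j$.

**Lemma 5.**

*(a) We have $F(0)=-3$, $F\ge-6T$, $\|\nabla^2F\|\le C$, $|\Lambda|\le2w$, and*
$$\|\nabla_y\Lambda\|+\|\nabla^2_{yy}\Lambda\|\le Cw,\qquad\|\nabla^2_{xy}\Lambda\|\le C,\qquad\|\nabla^2_{xx}\Lambda\|\le C/w.$$
*If all $\|\kappa_j\|\le3/2$, then $\|\kappa\|\le3/2$ and $\|D\kappa\|+\|D^2\kappa\|\le C$.*

*(b) If $\|\nabla F(x)\|\le1/4$, then $t_T\ge3/4$.*

*(c) If $\|y-\kappa(x)\|\le1/8$, then $\Lambda(x,y)=0$ and $\nabla_x\Lambda(x,y)=0$.*

*(d) If $|t_i|<w$ for all $i\ge j$, then in a neighborhood of $(x,y)$,*
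$$\kappa=\kappa^{(j)},\qquad G=G^{(j+1)}=G^{(j)}-\Gamma_jt_j\big(1-\chi(8\|y-\kappa_j\|)\big).$$

*Proof.* (a) Each $t_j$ depends on its own block. So for any function $H(t)$,
$$\|\nabla_xH\|\le\|\nabla_tH\|,\qquad\|\nabla_x^2H\|\le\|\nabla_t^2H\|+C\|\nabla_tH\|_\infty.$$
The sum in $F$ has bounded partial derivatives in $t$, and a tridiagonal Hessian with bounded entries. This gives the claims on $F$.

Write $\chi_i=\chi(|t_i|/w)$. Since $\chi\ge0$ has a bounded second derivative, $\chi'^2\le C\chi$. Hence

$$
w^2\|\nabla_tP_j^w\|^2\le C\sum_{i\ge j}\chi_i\prod_{i'\ge j,\ i'\ne i}(1-\chi_{i'})\le C,
$$

because the sum is the probability of exactly one success in independent trials. In the same way, the off-diagonal part of $w^2\nabla_t^2P_j^w$ has squared Frobenius norm at most $C$ times the probability of exactly two successes. Its diagonal entries are bounded. Thus $\|\nabla_t^2P_j^w\|\le C/w^2$.

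The $j$th terms of $\kappa$ and $\Lambda$ are supported in $\{t_{j-1}\ge1/4,\ \max_{i\ge j}|t_i|\le1/5\}$. These closed sets are pairwise disjoint, so it suffices to bound one term. The product rule finishes the proof, since $|t_j|\le2w$ on the support of $P_j^w$.

(b) We show by induction that $t_j\ge3/4$. If $t_{j-1}\ge3/4$, then $\Gamma_j=1$ and
$$\nabla_{x_j}F=x_j-b\,D\phi(x_j)\pi_j,\qquad b=1+4\chi'(4t_j-1)(t_{j+1}+3)\ge1,$$
with $b=1$ when $j=T$. If $r=\|x_j\|\le2$, then $\|x_j-b\pi_j\|\le1/4$, and so $t_j\ge3/4$.

If $r>2$, let $\vartheta$ be the angle between $x_j$ and $\pi_j$. The radial component gives $b\varphi'(r)\cos\vartheta\ge r-1/4\ge7r/8$. Hence $\cos\vartheta>0$ and $b\ge7r/8$. The tangential component gives $b\varphi(r)\sin\vartheta/r\le1/4$. Since $\varphi(r)\ge2$, we get $\sin\vartheta\le1/7$ and $t_j=\varphi(r)\cos\vartheta\ge1$.

(c) The factor $\Gamma_jt_jP_j^w$ is supported in $\{t_{j-1}\ge1/2,\ \max_{i\ge j}|t_i|\le1/10\}$. On this set $\kappa(x)=\kappa_j$, so $\chi(8\|y-\kappa_j\|)=0$.

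(d) Near the point, every factor with index $i\ge j$ in the products equals one. Every summand with index above $j$ vanishes. The only remaining dependence on $\pi_j,\dots,\pi_T$ is through $t_j$ in the $j$th terms of $F$ and $\Lambda$. ∎

### D.2 The Bilevel Instances

Take $p(\cdot;v,\theta)=\mathcal N(\theta,\mathbf I)$ and $q_v=\mathcal N(\theta^*(v),\mathbf I)$. Then $s_v=J(v)^\top(\xi-\theta^*(v))$. If $\|\theta^*\|\le1$, then $[\xi-\theta^*(v)]\le4$. Consequently Assumptions 1, 3 and 4 hold whenever

$$
\|\theta^*\|\le1,\qquad\|D\theta^*\|\le\gamma/5,\qquad\|D^2\theta^*\|\le\gamma/5 . \tag{7}
$$

For a scale $\alpha\asymp\epsilon$ chosen below and a large constant $A$, set

$$
\rho=\frac{A\alpha}{\gamma},\qquad T=\Big\lfloor\frac1{7\alpha\rho}\Big\rfloor,\qquad m=\lceil200w^{-2}\log d_1\rceil .
$$

If $T\ge1$, then $T\asymp1+\gamma\epsilon^{-2}$. The case $T=0$ occurs only in (i) and is treated at the end. In this subsection we assume that all $\|\kappa_j\|\le3/2$.

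**Instance for (i).** Let $\alpha=4\epsilon$, $D=d_2$ and $w=\alpha/\rho=\gamma/A$. Then $\rho\ge1$. Since $T\ge1$ implies $\gamma\ge\epsilon^2$, the dimension hypothesis gives $Tm\le d_1$. Write the first $Tm$ coordinates of $v$ as $\rho x$, and set

$$
\theta^*(v)=\alpha\kappa(x),\qquad f(v,\theta)=\alpha\rho\,G(x,y)\quad\text{with }y=\theta/\alpha .
$$

Lemma 5(a) gives (7) for large $A$. The Hessian blocks of $f$ are $w\nabla^2_{xx}G$, $\nabla^2_{xy}G$ and $w^{-1}\nabla^2_{yy}G$, which are all bounded. Also $\|\nabla_\theta f\|\le C\alpha$.

By Lemma 5(c), $\Phi=\alpha\rho F(x)$. The initial gap is therefore at most $6T\alpha\rho\le1$. Since $\|\nabla\Phi\|=\alpha\|\nabla F\|$, Lemma 5(b) shows that every $\epsilon$-stationary point has $t_T\ge3/4$.

**Instance for (ii) and (iii).** Choose a constant $c_0\le1/10$ with $3c_0\|D\kappa\|\le1/8$. Then choose a constant $w$ with $\|\nabla_y\Lambda\|\le c_0/16$. Let $\alpha=16\epsilon/c_0$ and $D=d_1-Tm$. The hypotheses give $\rho\le1$ and $D\ge d_1/2$. Write $v=\rho(x,y)$, and set

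$$
\theta^*(v)=-c_0\alpha\rho\,\langle\kappa(x),\phi(y)\rangle\,e_1,\qquad f(v,\theta)=\alpha\rho\Big(G(x,y)+\frac{c_0}2\|y\|^2\Big)+\theta_1 .
$$

Here $\|D\theta^*\|\le C\alpha\le C\gamma/A$ and $\|D^2\theta^*\|\le C\alpha/\rho=C\gamma/A$, so (7) holds. Assumption 2 follows from Lemma 5(a). In (iii), the score oracle returns $s_v(\xi)$ plus independent $\mathcal N(0,\frac{\sigma^2}{2d_1}\mathbf I)$ noise.

Suppose $v$ is $\epsilon$-stationary, so that $\|\nabla\Phi\|/\alpha\le c_0/16$. The $y$-block of the gradient gives $\|y-D\phi(y)\kappa(x)\|\le1/8$. Hence $\|y\|<2$, and so $\|y-\kappa(x)\|\le1/8$. By Lemma 5(c), the $x$-block then gives $\|\nabla F\|\le c_0/16+1/8\le1/4$. Again $t_T\ge3/4$.

### D.3 Proof of Theorem 3

Draw each $\pi_j$ uniformly from the sphere and each $\kappa_j$ from $\mathcal N(0,\mathbf I/D)$, all independently. With probability at least $1-Te^{-D/8}\ge0.99$, every key has norm at most $3/2$ and the instance is valid. We hold the algorithm to its query and round budgets on all inputs. By Section D.2, its output has $t_T\ge3/4$ with probability at least $0.49$.

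**Step 1: Reduction to stages.** Consider an auxiliary game with stages $j=1,\dots,T$. In stage $j$, draws are generated using $\kappa^{(j)}$, and evaluations of $f$ are answered using $G^{(j)}$. The stage ends at the first evaluation of $f$ with $\|y-\kappa_j\|\le1/4$. That evaluation is answered using $G^{(j+1)}$. After stage $T$, the true instance is used.

Call it an *accident* if a query or output made in some stage $j$ has $|t_i|\ge w$ for some $i\ge j$. Up to and including the choice of the query that ends stage $i$, the game does not depend on $\pi_i$. Since $\|\phi\|\le3$, the spherical cap bound gives

$$
\mathbb P(\text{accident})\le2(N+1)T\,e^{-mw^2/18}\le0.01 .
$$

Here we used $N\le d_1^6$. For larger $N$, the claimed query bounds hold trivially.

If there is no accident, Lemma 5(d) shows that the game and the true interaction coincide. An output made before stage $T$ ends then has $|t_T|<w$. Therefore

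$$
\mathbb P(\text{the algorithm completes all }T\text{ stages})\ge0.48 . \tag{8}
$$

**Step 2: Information gained within a stage.** Condition on the algorithm's random seed, the history before stage $j$, and $(\pi_i,\kappa_i)_{i<j}$. The key $\kappa_j$ still has its prior law. Run the algorithm for $n_0$ more queries, answering every evaluation of $f$ from $G^{(j)}$. This run issues the same queries as the game until the stage ends.

In this run only the draws carry information about $\kappa_j$. Each draw contributes at most $\iota$ to the mutual information, where $\iota$ is as follows.

- In (i), the KL divergence from the law with $\kappa_j=0$ is at most $\alpha^2\|\kappa_j\|^2/2$. Since $\mathbb E\|\kappa_j\|^2=1$, we take $\iota=\alpha^2/2$.
- In (ii), a draw reveals $\langle a,\kappa_j\rangle$ plus standard Gaussian noise, for a known vector $a$ with $\|a\|\le3\alpha\rho$. The posterior of $\kappa_j$ remains Gaussian with covariance at most $\mathbf I/D$, even when $a$ is chosen adaptively. We take $\iota=9\alpha^2\rho^2/(2D)$.
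- In (iii), the supports in Lemma 5 are disjoint. So near the query, $\theta^*$ either does not involve $\kappa_j$ or involves no other key. The divergence from the law with $\kappa_j=0$ is thus zero or
$$\tfrac12\|\theta^*\|^2+\frac{d_1}{\sigma^2}\|D\theta^*\|^2\le\frac{C\alpha^2d_1}{\sigma^2}\|\kappa_j\|^2.$$
We take $\iota=C\alpha^2d_1/\sigma^2$.

Set $n_0=\lfloor D/(64\iota)\rfloor$. In the three cases, $n_0$ has order

$$
d_2\epsilon^{-2},\qquad d_1^2\gamma^2\epsilon^{-4},\qquad\sigma^2\epsilon^{-2},
$$

respectively. The hypotheses give $D\ge64$ and $1\le n_0\le e^{D/4}$.

**Step 3: Stages are long.** Bounding the Gaussian density by its maximum gives, for every fixed $y$,
$$\mathbb P(\|y-\kappa_j\|\le1/4)\le(e/16)^{D/2}\le e^{-D/2}.$$
Let $\mathcal E$ be the event that one of the $n_0$ queries has $\|y-\kappa_j\|\le1/4$. If the key were independent of the transcript, $\mathcal E$ would have probability at most $n_0e^{-D/2}\le e^{-D/4}$.

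Apply Fano's inequality in the form $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$. Here $P$ is the joint law of key and transcript, and $Q$ is the product of its marginals. We obtain

$$
\mathbb P(\mathcal E)\le\frac{n_0\iota+\log2}{D/4}\le\frac18 .
$$

So the expected number of stages that end within $n_0$ queries is at most $T/8$. If $N\le Tn_0/2$, completing the game requires at least $T/2$ such stages. By Markov's inequality this has probability at most $1/4$, contradicting (8). Hence $N>Tn_0/2$, which gives the three query bounds.

**Step 4: Rounds.** A stage ends only at an evaluation of $f$, so each round lies within one stage. Before the first draw of stage $j$, the queries in the run of Step 2 are independent of $\kappa_j$. The probability that some stage ends without a draw is therefore at most $NTe^{-D/2}\le0.01$. By (8), at least $T$ rounds are needed.

**Step 5: The case $T=0$.** Here $\gamma=\mathcal O(\epsilon^2)$, and a static instance suffices. Let $\theta^*\equiv4\epsilon\kappa_1$ and $f=\frac12\|v'\|^2-\langle\theta,\phi(v')\rangle$, where $v'$ consists of the first $d_2$ coordinates of $v$. When $\|\kappa_1\|\le3/2$, the instance is valid, and an $\epsilon$-stationary point satisfies $\|v'/(4\epsilon)-\kappa_1\|\le1/4$. Treat the output as one more guess for $\kappa_1$. Steps 2 and 3 then give $N\ge cd_2\epsilon^{-2}$, and at least one round is needed. ∎
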